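# Cryptographic Hardness of B-Stationarity for Linear Programs with Complementarity Constraints under Zero-Preserving Random Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear programs with complementarity constraints whose lower-level problem is triangular, so that feasible points are trivial to find. If the costs, the right-hand sides and the nonzero matrix entries receive independent Gaussian noise, then the linear independence constraint qualification and the asymptotic weak nondegeneracy of Fukushima and Pang hold almost surely. We show that, if correlation intractable hash functions exist, computing a B-stationary point under noise of a suitable inverse polynomial size is nevertheless as hard as the worst case of the class PLS. In particular, if learning with errors is subexponentially hard, no algorithm has smoothed polynomial complexity in this model. For the same programs, an exact B-stationary point of *some* equally close program can be found in polynomial time.

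**Keywords:** Complementarity constraints, B-stationary point, nondegeneracy, smoothed complexity, local search.

**AMS subject classification:** 90C33, 90C60, 68Q17

## 1 Introduction

This paper concerns the linear program with complementarity constraints

$$\begin{array}{lll} \text{P:}&\text{minimize}& c^Tx+d^Ty\\ &\text{subject to}& y\ge0,\quad H(x,y)\equiv y-Ay-Bx-b\ge 0,\quad y^TH(x,y)=0,\\ && -1\le x_i\le 1\ \text{ for all } i,\end{array}$$

where $A$ is strictly lower triangular. Each $x$ in the box determines exactly one feasible $y=y(x)$, by forward substitution in

$$y=(Ay+Bx+b)^+.\tag{1}$$

Thus P is a very simple mathematical program with equilibrium constraints (MPEC). It is also the problem of minimizing a ReLU network over a box.

Fukushima and Pang [8] proved that limits of second-order points of a smoothing method are B-stationary, under the linear independence constraint qualification (LICQ) and asymptotic weak nondegeneracy. Hypotheses of this kind are generic [18], and they remove the combinatorial difficulty of *recognizing* a B-stationary point. It is natural to ask whether generic data also make such a point easy to *find*.

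Existing results leave this question open. Recent methods converge to B-stationary points [11, 15], but without a polynomial bound. The hardness results for local optimality and stationarity [1, 6, 20] concern exactly specified data. Smoothed analysis [19] measures the running time after a small random perturbation. It has given polynomial or quasi-polynomial bounds for PLS-complete problems [2, 5], and Roughgarden [17] speculates that natural local search problems may be easy in this sense in general. The lower bound in [14] applies to a particular local search method. Smoothed hardness for all algorithms is known for Nash equilibria [3], where it follows from the hardness of approximation to inverse polynomial accuracy. That route is closed here, because a nearby instance can be solved exactly in polynomial time (Proposition 2.2).

We answer the question negatively, under a standard cryptographic assumption. Suppose that correlation intractable hash functions exist. Then a smoothed polynomial algorithm for P, with noise on $b,c,d$ and on the nonzero entries of $A,B$, would solve every problem in PLS in randomized polynomial time (Theorem 3.1 and Corollary 3.1).

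The proof constructs a program that measures its own noise and cancels it, to exponential accuracy, at selected constraints. This recreates the near-degeneracy that the noise destroyed. A solver could falsify the measurements, so the program makes them in many copies and checks a sample chosen by hashing the results.

Choosing a challenge by hashing is due to Fiat and Shamir [7], and was applied to total search problems in [4]. We take from [10] the idea of combining it with list recovery. Piecewise linear circuits appear in the reductions of [6]. Successive approximation and the Schmitt trigger are classical devices of electronics. Our contribution is to make local optimality enforce such a certified calibration.

**Notations:** We write $t^+=\max\{t,0\}$, componentwise for vectors. The symbol "poly" stands for a quantity bounded by a polynomial in the parameter $\lambda$ introduced below. A function of $\lambda$ is *negligible* if it decays faster than every inverse polynomial. The *density* of a subset of a finite set is its relative size.

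## 2 Preliminaries

A feasible point is *B-stationary* if no vector in the tangent cone of the feasible set is a descent direction. The feasible set of P is a finite union of polyhedra, and $y(\cdot)$ is continuous. Hence B-stationary points correspond to local minimizers of $c^Tx+d^Ty(x)$ on the box.

We say that P has *size* at most $N$ if it has at most $N$ variables and its entries are fractions whose numerators and denominators have absolute value at most $N$. Given an array $\Delta$, we obtain $\mathrm P^\Delta$ by adding the corresponding entries of $\Delta$ to all entries of $b,c,d$ and to the nonzero entries of $A,B$. We write $\Delta b,\Delta A,\dots$ for the changes actually made.

An algorithm has *smoothed polynomial complexity* if the following holds for every P of size at most $N$ and every $\sigma\in(0,1]$. When $\Delta$ has independent centered Gaussian entries of standard deviation $\sigma$, the algorithm finds a B-stationary point of $\mathrm P^\Delta$ with probability at least $1/2$, in time polynomial in $N/\sigma$. For Turing machines, the noise is truncated to any fixed polynomial number of binary digits.

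The method of [8] replaces complementarity by a smooth equation equivalent to $y_i>0$, $H_i>0$, $y_iH_i=\varepsilon/2$. The LICQ means that the gradients of the vanishing functions among the $y_i$, the $H_i$ and the bounds are linearly independent. A convergent family is *asymptotically weakly nondegenerate* if $y_i/H_i$ stays bounded away from $0$ and $\infty$ whenever both quantities tend to zero.

**Proposition 2.1** *Let $\Delta$ have independent entries, none taking any one value with probability greater than $\alpha$. With probability at least $1-2\cdot4^N\alpha$, the LICQ holds at every feasible point of $\mathrm P^\Delta$, and every family of KKT points of the smoothed problems that converges, together with its multipliers, as $\varepsilon\to0$ is asymptotically weakly nondegenerate.*

**Proof.** Condition on the matrices. There are at most $4^N$ sets of constraint functions. Consider a set with dependent gradients that does not contain two opposite bounds. A dependence relation must involve some $H_i$, so the functions can vanish together only if $b+\Delta b$ lies on a fixed hyperplane. This has probability at most $\alpha$. The same bound holds for the event that the cost vector lies in a given proper subspace spanned by constraint gradients.

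Outside these events the LICQ holds, and in any representation of the cost vector by the active gradients all coefficients are nonzero. Passing to the limit in the KKT conditions gives such a representation. By [8, (9) and (13)], the coefficients of a pair with $y_i,H_i\to0$ are multiples of the accumulation values of $H_i/(y_i+H_i)$ and $y_i/(y_i+H_i)$. Hence these values are nonzero. □

For exact Gaussian noise we have $\alpha=0$, so both regularity hypotheses of [8] hold almost surely.

**Proposition 2.2** *Let P have size at most $N$, let $0<\eta\le1/N$, and suppose that $\|y(x)\|_\infty\le N$ on the box whenever the entries of $b$ are changed by at most $\eta$. With a number of arithmetic operations polynomial in $N/\eta$, one can find changes of at most $\eta$ in the entries of $b,c,d$, together with a B-stationary point of the changed program.*

**Proof.** Let $Z$ consist of the points $\zeta=(x,y,w)$ with $x$ in the box, $y,w\ge0$ and $y^Tw=0$. Projection onto $Z$ is explicit. Put $r=w-H(x,y)$. Starting from a feasible point, apply the projected gradient method on $Z$ to

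$$\psi=c^Tx+d^Ty+8N^3\|r\|^2/\eta^2.$$

Choose an inverse polynomial step size $s$ so small that a step from a point with $\|r\|\le\eta/2$ changes $r$ by at most $\eta/2$ and decreases $\psi$ by at least $\|\zeta^{\rm new}-\zeta\|^2/(4s)$. When $\|r\|\le\eta$, we have $|c^Tx+d^Ty|\le N^3$. Descent therefore keeps $\|r\|\le\eta/2$. After polynomially many steps, $g=(\zeta^{\rm new}-\zeta)/s$ satisfies $\|g\|\le\eta/(3N^2)$.

The vector $\nabla\psi(\zeta)+g$ has nonnegative product with every tangent vector of $Z$ at $\zeta^{\rm new}$. Replace $b$ by $b-r(\zeta^{\rm new})$. Tangent vectors of the resulting feasible set leave $r$ fixed, so they are orthogonal to the gradient of the penalty. Thus $\zeta^{\rm new}$ is B-stationary for the cost $(c,d,0)+g$. Eliminating $w$ changes each entry of $c,d$ by at most $\eta$. □

Our instances will satisfy the hypothesis of this proposition. Unless PLS is easy, they therefore cannot encode a hard problem for all small perturbations simultaneously.

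We reduce from the following PLS-complete problem [13]. An instance $I$ of size $\lambda\ge\max\{n,\ell\}$ consists of Boolean circuits

$$V:\{\pm1\}^n\to\{0,\dots,2^\ell-1\},\qquad \mathrm{next}:\{\pm1\}^n\to\{\pm1\}^n.$$

A *solution* is a vector $a$ with $V(\mathrm{next}(a))\ge V(a)$.

**Assumption CI** *For all polynomials $k(\lambda)$ and $s(\lambda)$, there is a family of functions $\mathcal H:\{0,1\}^{k}\to\{0,1\}^\lambda$, indexed by a random key, with the following properties. Keys can be sampled and functions evaluated in polynomial time. For every sequence of circuits $f$ of size at most $s$, chosen before the key, a polynomial-size adversary that is given the key finds $w$ with $\mathcal H(w)=f(w)$ only with negligible probability.*

This is correlation intractability for circuits. Peikert and Shiehian [16] derive it from the learning with errors assumption. The next lemma turns a hash value into a sample.

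**Lemma 2.1** *For each prime $q$ there are a set $\mathcal J$ and subsets $R(\chi)\subset\mathcal J$ of density $1/q$, indexed by $\chi\in\{0,1\}^\lambda$, with the following property. Given $\mathcal B\subset\mathcal J$ of density at least $1/q$, one can list all $\chi$ with $R(\chi)\cap\mathcal B=\emptyset$. The size of $\mathcal J$, the time to compute $R(\chi)$ and the time to produce the list are polynomial in $q$ and $\lambda$.*

**Proof.** Let $\mathbb F$ be an extension field of $\mathbb F_q$ with $Q$ elements, where $100\lambda q^4\le Q<100\lambda q^5$. Fix a basis over $\mathbb F_q$, with dot product $\langle\cdot,\cdot\rangle$. Regard $\chi$ as the coefficient list of a polynomial over $\mathbb F$, and put

$$\mathcal J=\mathbb F\times\mathbb F\times\mathbb F_q,\qquad R(\chi)=\{(a,v,\langle\chi(a),v\rangle)\mid a,v\in\mathbb F\}.$$

The functions $f_u(v,w)=q\,\mathbf 1[w=\langle u,v\rangle]-1$, $u\in\mathbb F$, are orthogonal for the uniform measure and have squared norm $q-1$. If the graph of $\langle u,\cdot\rangle$ misses a set of density $\beta>0$, then $f_u$ has product $-\beta$ with the indicator of that set. By Bessel's inequality, there are at most $q/\beta$ such $u$.

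For at least $Q/(2q)$ values of $a$, the section of $\mathcal B$ at $a$ has density at least $1/(2q)$. Each such $a$ leaves at most $2q^2$ possible values of $\chi(a)$. We obtain at most $2q^2Q$ points, and every $\chi$ sought passes through at least $Q/(2q)$ of them.

Given $n'$ distinct points of $\mathbb F^2$, the polynomials of degree at most $\lambda$ that pass through more than $\sqrt{\lambda n'}$ of them can be listed in time polynomial in $n'$, $\lambda$ and $Q$ [9]. Our choice of $Q$ meets this condition. □

We shall write programs P as networks. The components of $y$ in (1) are called *gates*, and the $b_i$ are their *biases*. A *formula* is a straight-line program built from affine operations and binary minima, which also express maxima and absolute values. To implement $\min\{f,g\}$, where $f$ and $g$ are affine forms in the inputs and earlier gates, we create a gate $y_i=(f-g)^+$ and use the form $f-y_i$. We need four elementary facts.

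**(F1)** Adding $e$ to the bias of this gate replaces $\min\{f,g\}$ by $\min\{f,g-e\}$.

**(F2)** Our formulas have polynomial length. On each path, all but a bounded number of operations are minima, maxima or negations, and the remaining operations have coefficients of polynomial size. Hence the resulting matrix entries have polynomial size. By (F1), the gates are poly-Lipschitz functions of the inputs and of arbitrary changes of the biases.

**(F3)** A Boolean circuit becomes a formula when AND, OR and NOT are read as minimum, maximum and negation. Before entering a circuit, each input $a$ is replaced by
$$\bar a\equiv\max\{-1,\min\{1,2a\}\}.$$
The outputs always lie in $[-1,1]$. If all inputs satisfy $|a|\ge1/2$, the outputs are exactly the Boolean values determined by the signs of the inputs.

From now on the entries of $\Delta$ have absolute value at most $\eta$. The symbol $\omega$ denotes a quantity bounded by $\eta\cdot\mathrm{poly}$, which may change between occurrences. The construction will not depend on $\eta$. At the end we take $\eta=1/N$ for a large polynomial $N(\lambda)$, which makes every $\omega$ as small as required. We assume that $\lambda$ is large, so that $2^{-\lambda}\le\eta$.

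**(F4)** The perturbed gates satisfy the unperturbed equations with bias errors
$$e=\Delta b+\Delta A\,y+\Delta B\,x.\tag{2}$$
Suppose that a group of gates has polynomially bounded inputs and, before perturbation, is poly-Lipschitz in its inputs and biases. The dependence of (2) on these gates has Lipschitz constant $\omega$ and can be absorbed. So the perturbed gates are polynomially bounded and poly-Lipschitz in the inputs. Their errors are at most $\omega$ and are $\omega$-Lipschitz in the inputs.

## 3 Main Results

The program consists of many copies of one *unit*, together with a *controller* that supplies the objective. A unit has three parts.

- A *search network* encodes $I$, but needs exponentially accurate biases.
- *Converters* allow those biases to be adjusted.
- An *amplifier* reveals whether they are too large.

The variables of a unit are a configuration vector $u$, a power variable $p$, and variables $\xi_{k,i}$ for $1\le k\le\ell+1$ and $1\le i\le n$. Each $u_i$ enters the unit only through $\hat u_i=(1-4u_i^+)^+$. We call $u_i$ *set* if $u_i\ge0.6$ and *cleared* if $u_i\le-0.6$. After perturbation, $\hat u_i$ is exactly zero for a set bit. For a cleared bit it is a constant within $\omega$ of $1$. The bit $u_0$ is called the *switch*.

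**The search network.** Put $\kappa=100n$, $V_k=\lfloor V/2^{\ell-k}\rfloor$ and $\nu(a)=(1-\min_i|a_i|)^+$. For Boolean vectors $a,a'$, define

$$E_k(a,a')=2+\max\{-1,\min\{2,\,V_k(a')-2V_{k-1}(a)\}\}\in\{1,2,3,4\}.$$

We compute $E_k$ as $5/2$ plus half the sum of three circuit outputs, so it lies in $[1,4]$ for non-Boolean arguments too. Let $\bar a_0=(1,\dots,1)$. For vectors $a_1,\dots,a_{\ell+1}\in\Re^n$, define

$$\varphi_{\ell+1}=1+\|a_{\ell+1}-\mathrm{next}(\bar a_\ell)\|_1,\qquad \varphi_k=\min\{D_k,U_k,K_k\}\quad(1\le k\le\ell),$$

where

$$\begin{aligned} D_k&=3.5\kappa+\|a_k-\bar a_{k-1}\|_1,\\ U_k&=\kappa E_k(\bar a_{k-1},\bar a_{k+1})+0.5\kappa+10\kappa\,\nu(a_{k+1})+\|a_k-\bar a_{k+1}\|_1,\\ K_k&=\kappa E_k(\bar a_{k-1},\bar a_k)+1000\kappa\,\nu(a_k)+\varphi_{k+1}/100.\end{aligned}\tag{3}$$

The three alternatives copy the preceding vector into $a_k$, copy the following vector into $a_k$, and keep $a_k$.

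Level $k$ is implemented at scale $100^{-k}$. The *input gates* are

$$X_{k,i}=(\xi_{k,i}-2\hat u_0)^+,\qquad J_0=(1-2\hat u_0)^+.$$

They vanish when the switch is cleared. Let $J_k=(J_{k-1}/100)^+$ for $k\ge1$. The gate $\Phi_k$ is the positive part of the formula for $\varphi_k$ after the substitutions

$$1\mapsto J_k,\qquad a_{k+s,i}\mapsto100^s(X_{k+s,i}-2J_{k+s})\quad(s=-1,0,1),\qquad \varphi_{k+1}/100\mapsto\Phi_{k+1}.$$

The first substitution applies to all additive constants. Since $\Phi_k$ is 1-Lipschitz in $\Phi_{k+1}$, the whole network is poly-Lipschitz. Its output is

$$\Psi=\Phi_1+L_0\sum_{k,i}\big(X_{k,i}-\xi_{k,i}+(X_{k,i}-4J_k)^+\big),\tag{4}$$

where the polynomial $L_0$ exceeds by at least one the Lipschitz constant of $\Phi_1$ in $X$ for arbitrary biases.

All gates of this network other than the input gates are called *tuned*. As described so far, they have zero bias and receive only gates of the search network.

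**The converters.** Put $\delta_l=(2/3)^l$. A converter of *precision* $h$ has its own configuration bits, numbered here $u_1,\dots,u_h$, and gates

$$g_l=\Big(2+\tfrac23(g_{l+1}-2)+\tfrac23(1-\hat u_l)\Big)^+\quad(1\le l\le h),\qquad g_{h+1}\equiv2.$$

Its output is $\tau=g_1-3$. These gates stay positive, so $\tau$ is affine in the $\hat u_l$ even after perturbation.

Choose $m=\mathrm{poly}$ with $3\delta_{m+1}\le2^{-\lambda}100^{-\ell-1}$. To the argument of each tuned gate of the search network, we add the output of its own converter of precision $m+1$.

**The amplifier.** Let $\pi=(-p)^+$, and let $v_{m+1}$ be the sum of the tuned gates of the search network. The *amplifier gates* are

$$z_h=(30v_{h+1}+\tau_h-L_1\pi)^+\quad(0\le h\le m),\qquad \hat z_h=(8-z_h)^+\quad(1\le h\le m),$$

where $v_h=8-\hat z_h$ for $1\le h\le m$. Here $\tau_0=-1$. For $h\ge1$, $\tau_h$ is the output of a converter of precision $h$, and $z_h$ is also called tuned. Put

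$$S=\sum_hz_h-\sum_h\hat z_h.$$

The gates outside the amplifier are polynomially bounded by (F4). The amplifier gates are then bounded directly, since $v_h\le8$ for $h\le m$. We take the polynomial $L_1$ so large that the first of the following properties holds. The second holds because the perturbation preserves the signs of the nonzero coefficients.

**(A1)** If $p\le-0.6$, every $z_h$ is zero, and the amplifier gates do not depend on $u$ or $\xi$.

**(A2)** Increasing $p$ cannot decrease any $z_h$ or increase any $\hat z_h$. Hence it increases $S$ by the $\ell_1$-norm of the change in the amplifier gates.

The *offset* of a tuned gate is its argument, in the perturbed network, when $\pi=0$ and the incoming signal vanishes. For $z_h$ with $h<m$, the incoming signal is $z_{h+1}$. For the other tuned gates, it consists of the incoming gates of the search network. If each bit of the converter is set or cleared, then

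$$\text{offset}=w_0+\sum_{l\text{ set}}w_l,\qquad |w_0+1|\le\omega,\quad |w_l/\delta_l-1|\le\omega,\tag{5}$$

where the $w_l$ depend only on $\Delta$.

A *configuration* is a sign vector specifying which bits are set and which are cleared. If its switch is cleared, its *response* is the value of $z_0$ when $p\ge0.6$. The response depends only on the configuration and $\Delta$. A record $r\in\{\pm1\}$ of a response is *truthful* if either $r=1$ and the response is positive, or $r=-1$ and the response is less than $8$.

**Lemma 3.1** *There are $T=\mathrm{poly}$ and configurations $\gamma_t(r_1,\dots,r_{t-1})$, $1\le t\le T+1$, computable in polynomial time without knowledge of $\Delta$, with the following properties. The switch is cleared for $t\le T$ and set for $t=T+1$. If $r_t$ is a truthful record of the response to $\gamma_t$ for every $t\le T$, then in $\gamma_{T+1}$ each tuned gate of precision $h$ has offset in $[-3\delta_h,0]$.*

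**Proof.** Start with all bits cleared. We treat $z_1,\dots,z_m$ in this order, and then the tuned gates of the search network in reverse topological order. Consider a gate of precision $h$, and assume the conclusion for the gates already treated.

All other untreated gates precede it and have negative offset, so they vanish. The value of our gate is therefore $s^+$, where $s$ is its offset. If $s\le0$, all treated gates vanish too, and the response is zero.

Suppose that $s\ge\delta_h/2$. The gate feeds stage $h-1$ of the amplifier. If $h>1$, then

$$z_{h-1}\ge29\delta_h/2-3\delta_{h-1}\ge\delta_{h-1}/2.$$

Repeating this estimate gives $z_1\ge1/3$, which also holds if $h=1$. Hence $z_0>8$. Consequently a truthful record $1$ implies $s>0$, and a truthful record $-1$ implies $s<\delta_h/2$.

Set bit $h$ of the converter. For $l=1,\dots,h-1$ in turn, set bit $l$, record the response, and clear bit $l$ again if the record is $1$. We claim that after step $l$,

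$$-1.1\delta_l\le s<\delta_h/2.$$

For $l=0$ this follows from (5). If bit $l$ is kept, truthfulness gives the upper bound, and $s\ge-1.1\delta_{l-1}+0.9\delta_l\ge-1.1\delta_l$. If it is cleared, $s$ is unchanged and $s+w_l>0$. This proves the claim.

Finally clear bit $h$. The offset then lies in $[-2.75\delta_h,-0.4\delta_h]$. When all gates have been treated, set the switch. □

**The controller.** Choose a prime $q\in[3T,6T]$. Take one unit for each element $j$ of the set $\mathcal J$ in Lemma 2.1, and put $M=|\mathcal J|$. A subscript $j$ now identifies the unit, and $o_j$ denotes its gate $z_0$. Introduce record variables $r_{j,t}$ for $1\le t\le T+1$.

Given Boolean records, define *live* sets by

$$\mathcal L_1=\mathcal J,\qquad \mathcal L_{t+1}=\mathcal L_t\setminus R(\mathcal H(W_t))\quad(t\le T).\tag{6}$$

Here $W_t$ encodes $t$, the set $\mathcal L_t$ and all records of rounds $1,\dots,t$, padded to a fixed length. A unit in $\mathcal L_s\setminus\mathcal L_{s+1}$ is *retired in round $s$*. It must keep the configuration of that round, so that its record can be checked.

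For each round $t$ and unit $j$, circuits applied to the records of earlier rounds compute three quantities, as in (F3).

- The sign $\mathrm{live}_{t,j}$ equals $1$ exactly when $j\in\mathcal L_t$.
- The configuration $\gamma_{t,j}$ is $\gamma_t(r_{j,1},\dots,r_{j,t-1})$ if $j$ is live. It is $\gamma_s(r_{j,1},\dots,r_{j,s-1})$ if $j$ was retired in round $s<t$.
- The sign $\rho_{t,j}$ is $1$ in the first case and the sign of $r_{j,s}$ in the second.

The hash key enters these circuits through constant inputs. Put

$$\begin{aligned}\mathrm{conf}_{t,j}&=1-\|u_j-\gamma_{t,j}\|_\infty,\\ \mathrm{ok}_{t,j}&=\max\big\{\mathrm{live}_{t,j},\ \min\{\rho_{t,j},\,o_j-2\},\ \min\{-\rho_{t,j},\,6-o_j\}\big\}.\end{aligned}$$

We impose conditions by the penalties

$$[f_1,\dots,f_s]_\mu=\Lambda\big(\theta_\mu-\min_if_i\big)^+,\qquad \theta_\mu=1-\frac{\mu}{10(T+2)}.$$

The thresholds decrease with $\mu$ and are at least $0.6$ for $\mu\le4T+8$. Omitting the subscripts $t,j$, define four *phases*:

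$$\begin{aligned} G^1&=3\Gamma+[\mathrm{live}]_{4t}+(p+S),\\ G^2&=2\Gamma+[\mathrm{live},-p]_{4t+1}+\|u-\gamma\|_1,\\ G^3&=\Gamma+[\mathrm{live},\mathrm{conf}]_{4t+2}-(p+S),\\ G^4&=[\mathrm{conf},p,\mathrm{ok}]_{4t+3}-|r+o-4|.\end{aligned}\tag{7}$$

These turn the power off, load a configuration, turn the power on, and record the response. In round $T+1$ we replace the last two by

$$G^3=\Gamma+[\mathrm{live},\mathrm{conf},-p]_{4t+2}+\Psi,\qquad G^4=[-\mathrm{live},\mathrm{conf},p,\mathrm{ok}]_{4t+3}-|r+o-4|.$$

Choose the polynomial $\Gamma$ so that the last term of every phase has absolute value at most $\Gamma/4$. Put $\Lambda=50M\Gamma(T+2)^2$. The objective is

$$F=\min_{1\le t\le T+1}O_t,\qquad O_t=5M\Gamma(T+1-t)+\sum_{j\in\mathcal J}\min_{1\le i\le4}G^i_{t,j}.\tag{8}$$

We implement (8) by gates, drop the constant term of its affine form, and restrict all variables $u,p,\xi,r$ to $[-1,1]$. This gives a program P of polynomial size.

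For the next three lemmas, fix a B-stationary point $(x,y)$ of $\mathrm P^\Delta$. Let $z$ collect all amplifier gates. Regard $F$ as a function of $(x,z)$, computed from the unperturbed equations of the other gates, with their errors (2) held at the current values.

In each minimum over alternatives in (3), over phases, and over rounds, select an argument that attains the minimum. Do the same for $-|r+o-4|$, written as a minimum. We call the selected arguments *active*. Discarding the others gives a function $\tilde F$. By (F1) and (F4), an active round or phase exceeds its competitors by at most $\omega$ when the controller's formulas are evaluated without errors.

**Lemma 3.2** *For every $x'$ in the box sufficiently near $x$, with amplifier gates $z'$ in $\mathrm P^\Delta$,*

$$\tilde F(x',z')-\tilde F(x,z)\ge-\omega\big(\|x'-x\|_1+\|z'-z\|_1\big).\tag{9}$$

**Proof.** With $(x,z)$ as inputs, the remaining gates form a poly-Lipschitz network. By (F4), the variation of their errors affects the objective by at most $\omega(\|x'-x\|_1+\|z'-z\|_1)$. The same bound holds for the variation of $\Delta c^Tx+\Delta d^Ty$. Local minimality therefore gives (9) for $F$. The function $F$ is nondecreasing in each minimum in which a selection was made. Hence $\tilde F\ge F$, with equality at $(x,z)$. □

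**Lemma 3.3** *The active round is $T+1$, and all records of rounds $1,\dots,T$ have absolute value at least $0.6$. Moreover, the following statements hold.*

*(a) Every unit in $\mathcal L_{T+1}$ has phase 3 active, is in configuration $\gamma_{T+1,j}$, and has $p_j\le-0.6$.*

*(b) If unit $j$ was retired in round $s$, its response to $\gamma_{s,j}$ is at least $2.6$ when $r_{j,s}>0$, and at most $5.4$ when $r_{j,s}<0$.*

**Proof.** We first bound the penalties. Phase 1 has no penalty in round 1, so $O_1\le5M\Gamma T+3.25M\Gamma$. Every phase is at least its penalty minus $\Gamma/4$. Hence each penalty that is active in the active round is at most $5M\Gamma(T+1)$. By the choice of $\Lambda$,

$$[f_1,\dots,f_s]_\mu\text{ active}\quad\Longrightarrow\quad f_i\ge\theta_{\mu+1}\ge0.6\ \text{ for all } i.\tag{10}$$

In particular, these $f_i$ cause no penalty at any later index.

One convention completes the definition of the phases. Every bracket of round $t$ also contains, as further arguments, the numbers $|r_{j',s}|$ for all $j'\in\mathcal J$ and $s<t$. Round 1 has no such arguments, so the bound above is unaffected.

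Let $t$ be the active round. By (10), all earlier records have absolute value at least $0.6$. The circuits of round $t$ therefore have exact Boolean outputs. A retired unit must be in phase 4. Consider a live unit.

Suppose that phase 1 is active. Decreasing $p$ changes $\tilde F$ only through $p+S$. By (A2), this violates (9) unless $p=-1$. But then phase 2 has no penalty, and $G^2\le2.25\Gamma<2.75\Gamma\le G^1$, a contradiction.

Suppose that phase 2 is active. Then $p\le-0.6$, and by (A1) we can move $u$ without changing $z$. The function $\tilde F$ depends on $u$ only through $\|u-\gamma\|_1$, whose kinks are displaced by at most $\omega$. Thus (9) gives $\|u-\gamma\|_\infty\le\omega$. Phase 3 then has no penalty and is smaller by at least $\Gamma/2$, a contradiction.

Suppose that phase 3 is active and $t\le T$. By (A2) and (9), $p=1$. Since $\mathrm{ok}\ge\mathrm{live}=1$, phase 4 has no penalty and is smaller by at least $\Gamma/2$. This is again a contradiction.

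Thus, if $t\le T$, every unit is in phase 4. The variable $r_{j,t}$ occurs in $\tilde F$ only in the selected side of $-|r_{j,t}+o_j-4|$, which has slope $1$ or $-1$. By (9),

$$\text{either}\quad r_{j,t}=1,\ \ o_j\ge3-\omega,\qquad\text{or}\quad r_{j,t}=-1,\ \ o_j\le5+\omega.\tag{11}$$

Now evaluate round $t+1$ at the same point. By (10) and (11), the records cause no penalty. A unit in $\mathcal L_{t+1}$ has no penalty in phase 1. Any other unit has $\gamma_{t+1,j}=\gamma_{t,j}$. Its value of ok is unchanged if it was retired earlier, and is at least $1-\omega$ by (11) if it is retired in round $t$. So it has no penalty in phase 4. It follows that

$$O_{t+1}\le5M\Gamma(T-t)+3.25M\Gamma\le O_t-1.5M\Gamma,$$

which is impossible.

Hence $t=T+1$. In this round (10) excludes phase 4 for live units, which leaves phase 3. Statements (a) and (b) follow from (10). □

**Lemma 3.4** *Suppose that a unit in $\mathcal L_{T+1}$ has truthful records in all rounds $1,\dots,T$. Then the signs of its numbers $X_{\ell,i}-2\cdot100^{-\ell}$, $1\le i\le n$, form a solution of $I$.*

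**Proof.** By Lemma 3.3(a) and (A1), moving the variables $\xi$ of this unit leaves $z$ unchanged and affects $\tilde F$ only through $\Psi$. By Lemma 3.1, the offsets in its search network have absolute value at most $2^{-\lambda}100^{-\ell-1}$.

We first show that every level operates at its intended scale. The switch is set, so $|J_0-1|\le\omega$. Summing the relative errors along the chain of gates $J_k$ gives $|100^kJ_k-1|\le\omega$.

With the errors held fixed, $X_{k,i}=(\xi_{k,i}+e)^+$ for some $|e|\le\omega$. If $\xi_{k,i}+e<0$, increasing $\xi_{k,i}$ decreases (4) at rate $L_0$. If $X_{k,i}>5\cdot100^{-k}$, decreasing $\xi_{k,i}$ decreases (4) at rate at least one. Both contradict (9). Therefore

$$a_{k,i}\equiv100^kX_{k,i}-2\in[-2,3].$$

Moreover, any $a_{k,i}$ can be moved toward $1$ or $-1$ without leaving the box and without increasing the sum in (4).

We claim that the formula of level $k$, multiplied by $100^k$, agrees with (3) up to $\omega$ when $\varphi_{k+1}$ is read as $100^{k+1}\Phi_{k+1}$, and that

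$$0<100^k\Phi_k\le4\kappa.\tag{12}$$

We argue by downward induction on $k$. All inputs of level $k$ are at most $\mathrm{poly}\cdot100^{-k}$. Zero entries are not perturbed. Hence the total bias of a gate of this level is its offset, plus at most $\eta$ times the sum of these inputs and the gates of the level. By (F2) and the absorption argument of (F4), the gates are at most $\mathrm{poly}\cdot100^{-k}$, and the total biases are at most $\omega\,100^{-k}$. This proves the agreement, with an error uniform in $k$. Then (12) follows because each norm in (3) is at most $4n=0.04\kappa$, so that $\kappa\le\varphi_k\le3.54\kappa$ for $k\le\ell$, and $1\le\varphi_{\ell+1}\le1+4n$.

In particular, the last term of $K_k$ is at most $0.04\kappa$. If $K_k$ is active, comparison with $D_k$ gives

$$\nu(a_k)\le0.003.\tag{13}$$

Suppose that $k\le\ell$ is the first level at which $K_k$ is not active. Then $\bar a_{k-1}$ is Boolean. The earlier active alternatives depend on $a_k$ only through $\Phi_k$, which enters $\tilde F$ with coefficient one.

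If $D_k$ is active, (9) forces $\|a_k-\bar a_{k-1}\|_\infty\le\omega$. Since $E_k(a,a)\le3$ for Boolean $a$, we get $K_k\le3.04\kappa+\omega$. This contradicts $D_k\ge3.5\kappa$.

If $U_k$ is active, comparison with $D_k$ gives $\nu(a_{k+1})\le0.21$, so $\bar a_{k+1}$ is Boolean. Now (9) forces $\|a_k-\bar a_{k+1}\|_\infty\le\omega$. Then $K_k\le U_k-0.46\kappa+\omega$, again a contradiction.

Thus every $K_k$ is active. By (9), $a_{\ell+1}$ is within $\omega$ of $\mathrm{next}(\bar a_\ell)$. So (13) holds at all levels, and all $\bar a_k$ are Boolean. Comparing $K_k$ with $D_k$ and $U_k$, and using integrality, we obtain

$$E_k(\bar a_{k-1},\bar a_k)\le3,\qquad E_k(\bar a_{k-1},\bar a_k)\le E_k(\bar a_{k-1},\bar a_{k+1}).\tag{14}$$

Finally we prove $V_k(\bar a_{k+1})\ge V_k(\bar a_k)$ by induction. It holds for $k=0$, since $V_0=0$. If it holds for $k-1$, then $V_k(\bar a_k)-2V_{k-1}(\bar a_{k-1})$ is nonnegative. By the first inequality in (14), this number is $0$ or $1$, so it is not truncated in the definition of $E_k$. The second inequality then gives the assertion for $k$. For $k=\ell$ it reads $V(\mathrm{next}(\bar a_\ell))\ge V(\bar a_\ell)$. □

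The *decoder* computes the sign vector of Lemma 3.4 in every unit and returns one that solves $I$, if there is one. We can now prove the main theorem.

**Theorem 3.1** *Suppose that Assumption CI holds. There are a polynomial $N=N(\lambda)$ and a randomized polynomial-time map from instances $I$ of size $\lambda$ to programs P of size at most $N$, with dimensions depending only on $I$, such that the following holds. Let $\Delta$ be any array with entries of polynomial bit length and absolute value at most $1/N$, chosen independently of the random choices of the map. For every polynomial-time algorithm given $\mathrm P^\Delta$, the probability that it returns a B-stationary point from which the decoder does not obtain a solution of $I$ is negligible, uniformly in $I$ and $\Delta$.*

**Proof.** The map samples a hash key and builds (8). Choose $N$ larger than the size of P, and so large that the preceding estimates hold for $\eta=1/N$. Fix $I$ and $\Delta$.

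We first define a test for false records that does not use the key. The response of a unit is a $2^{\mathrm{poly}}$-Lipschitz function of the perturbed coefficients of that unit. It can therefore be computed within error $1$ from polynomially many of their digits. These polynomials depend only on the unit, and not on the hash family.

Given a string $W_t$, compute such an approximation $\tilde o_j$ of the response to $\gamma_t(r_{j,1},\dots,r_{j,t-1})$ for each $j\in\mathcal L_t$. Let $\mathcal B(W_t)$ consist of the $j\in\mathcal L_t$ such that

$$r_{j,t}=1\text{ and }\tilde o_j\le1.5,\qquad\text{or}\qquad r_{j,t}=-1\text{ and }\tilde o_j\ge6.5.$$

A live unit outside $\mathcal B(W_t)$ has a truthful record in round $t$.

If $\mathcal B(W)$ has density at least $1/q$, let $f_i(W)$ be the $i$th string in the list of Lemma 2.1. In all other cases let $f_i(W)=0$. There are polynomially many functions $f_i$. With the required digits of $\Delta$ built in, they have circuits of some polynomial size $s(\lambda)$. They do not evaluate the hash function, because $\mathcal L_t$ is part of their input. Hence $s$ and the input length are fixed before the hash family is chosen. We use the family that Assumption CI provides for these bounds.

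Now consider a B-stationary point, and form $W_1,\dots,W_T$ from the signs of its records. By Lemma 3.3(b), no unit retired in round $t$ lies in $\mathcal B(W_t)$. By (6),

$$R(\mathcal H(W_t))\cap\mathcal B(W_t)=\emptyset\qquad(1\le t\le T).\tag{15}$$

Suppose that every $\mathcal B(W_t)$ has density less than $1/q$. Then the units that are retired or belong to one of these sets have density at most $2T/q\le2/3$. So some unit satisfies the hypothesis of Lemma 3.4, and the decoder succeeds.

If the decoder fails, some $\mathcal B(W_t)$ therefore has density at least $1/q$. By (15), $\mathcal H(W_t)=f_i(W_t)$ for some $i$.

An adversary given the key can build $\mathrm P^\Delta$, run the algorithm, and output $W_t$. For each of the polynomially many pairs $(t,i)$, Assumption CI makes the probability of this equality negligible. The bound is uniform in $I$ and $\Delta$, because the adversary and the circuits $f_i$ may be nonuniform. □

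**Corollary 3.1** *Under Assumption CI, an algorithm of smoothed polynomial complexity for P, as defined in Section 2, would solve every problem in PLS in randomized polynomial time. Under the subexponential learning with errors assumption of [12], no such algorithm exists.*

**Proof.** Given $I$, build P and sample Gaussian noise with $\sigma=N^{-2}$. All its entries are at most $1/N$ in absolute value, except with negligible probability. The algorithm returns a B-stationary point in polynomial time with probability at least $1/2$. By Theorem 3.1, decoding then solves $I$ with probability at least $1/3$. Solutions can be checked, so repetition makes the failure probability small.

The learning with errors assumption implies Assumption CI [16]. Its subexponential form also yields hard instances of a subclass of PLS [4, 12]. This proves the second statement. □

By Proposition 2.1, the hard programs satisfy both regularity hypotheses of [8] with overwhelming probability, once enough digits of the noise are kept. The convergence theorem of [8] thus applies to them. Under the last assumption of Corollary 3.1, its limit points still cannot be computed in smoothed polynomial time.

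The result has three limitations besides the cryptographic assumption. The noise level is a small inverse polynomial, whose exponent we have not estimated. The zero entries of $A$ and $B$ remain zero, and the proof uses this. Finally, the amplifiers make $y(\cdot)$ exponentially steep in places, so programs with a well-conditioned lower level are not covered.
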